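# Global Controllability by a Moving Interface: Two Homogeneous Transmission Lines with One Shorted and One Open End

Claude

*Autonomous unpublished manuscript*

## Summary

When two systems of conservation laws meet at a moving interface, the port-Hamiltonian formulation treats the velocity of the interface as an input. We study what this single input can achieve for two homogeneous lossless transmission lines, short-circuited at one outer end and open at the other.

Suppose that the two characteristic impedances differ and that the Rankine–Hugoniot conditions hold at the interface. We prove that every nonzero Riemann integrable state can be steered exactly to every other one in finite time. The initial and final positions of the interface may be prescribed, and its velocity may be kept arbitrarily small. The time needed depends on these data. Moreover, the reachable set of every nonzero state of finite energy is dense.

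Both results also hold if instead the efforts are continuous at the interface. The exact result then requires states with one more derivative that satisfy the boundary and interface conditions. If the impedances are equal, both results fail.

## Notation

| Symbol | Description |
|---|---|
| $X$ | the energy space $L^2([a,b],\mathbb R^2)$ |
| $[f]$ | the jump $f(l^+)-f(l^-)$ at the interface |
| $\operatorname{Lip} f$ | the Lipschitz constant of $f$ |
| $\mathrm{id}$ | the identity map of an interval |
| $y=y_1+iy_2$ | the identification of $\mathbb R^2$ with $\mathbb C$; all spaces and operators are real linear |

An element of $L^2$ is called *Riemann integrable* if it has a bounded representative that is continuous almost everywhere.

# 1 Introduction

## 1.1 Background

Diagne and Maschke [10] described two systems of conservation laws on complementary, time-varying intervals as one port-Hamiltonian system whose input is the interface velocity. Kilian [12] developed the functional analysis of this model and pointed to *interface control* as a new subject. That thesis and the articles [13, 14] establish semigroup generation and exponential stability for an interface at rest. They also prove Kato stability of the frozen generators under restrictive assumptions. The control problem is left open there. Its basic question is which states can be reached when nothing but the interface is actuated.

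The input enters multiplicatively: the interface creates no wave, and it can only reshape the waves that hit it. Bilinear systems with a bounded control operator are never exactly controllable on an infinite-dimensional state space [2]. For waves controlled through a potential, local exact controllability was proved in smoother spaces [3], and global approximate controllability was proved with several inputs [4, 17].

Among geometric controls, the closest work we know is that of Touboul [18]. There the shape of the domain is used to control, near a reference trajectory, the restriction of the solution to a subdomain. In [5] a point moves along a string, but the control is an additive force at that point. A periodically moving, perfectly reflecting wall is analyzed through circle maps in [9]. The adiabatic transfer of light between two cavities by moving their common mirror is studied in [16]. We are not aware of an earlier controllability theorem for waves in which the velocity of a material interface is the only input.

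Throughout, both media have constant coefficients, one outer end is short-circuited, and the other is open. We treat two interface laws: the Rankine–Hugoniot conditions, and the relations of [10, 12] with vanishing interface effort. In this setting our contributions are the following.

- If the impedances differ, any two nonzero *regular* states are joined exactly, in finite time, by an arbitrarily slow motion between prescribed interface positions, see Theorem 4.8. Under the Rankine–Hugoniot conditions, regular means Riemann integrable. For the other law, see Definition 2.2.
- If the impedances differ, the system is approximately controllable from every nonzero state of finite energy. Under the Rankine–Hugoniot conditions, one motion can steer a finite linearly independent family arbitrarily close to another such family if and only if their symplectic products agree, see Theorem 5.3.
- Neither exact nor approximate controllability holds for equal impedances. Exact controllability never holds on all of $X\setminus\{0\}$, see Proposition 2.4.

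The main difficulty is that the control changes the delays in a difference equation. Differentiating the final state with respect to the control therefore loses a derivative. In addition, exact controllability of difference equations is not stable under small changes of the delays [7]. We overcome this by reversing the displacement of the interface after each round trip of the waves. Rays that split at the interface then meet again exactly, and the nonlinear problem can be solved without loss of regularity.

## 1.2 Outline of this Paper

**Chapter 2** introduces the model, reduces it to a difference equation and collects its invariants. **Chapter 3** describes the elementary motions from which all controls are built. **Chapter 4** proves exact controllability, and **Chapter 5** proves approximate controllability. **Chapter 6** discusses what remains open.

# 2 Two Transmission Lines Coupled by a Moving Interface

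We first fix the solution concept and solve the system along characteristics. This part is classical in method; potentials for moving material interfaces are used, for instance, in [15].

## 2.1 The Interface Control System

Let $C_\pm,L_\pm>0$ be constants, and put

$$P_1=\begin{bmatrix}0&-1\\-1&0\end{bmatrix},\qquad \mathcal Q^\pm=\begin{bmatrix}1/C_\pm&0\\0&1/L_\pm\end{bmatrix},\qquad c_\pm=\frac1{\sqrt{L_\pm C_\pm}},\qquad Z_\pm=\sqrt{\frac{L_\pm}{C_\pm}}.$$

The numbers $c_\pm$ are the wave speeds and $Z_\pm$ the impedances. Let $\mathcal Q_l$ equal $\mathcal Q^-$ on $[a,l)$ and $\mathcal Q^+$ on $(l,b]$. A *motion* is a Lipschitz function $l\colon[0,\tau]\to(a,b)$ with $\|\dot l\|_\infty<\min\{c_-,c_+\}$.

The state $x$ consists of the charge and flux densities. The effort $e=\mathcal Q_{l(t)}x$ consists of voltage and current. We consider

$$\partial_tx=P_1\partial_ze\quad\text{for }z\ne l(t),\qquad e_1(a,t)=0,\qquad e_2(b,t)=0,\tag{2.1}$$

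with one of the interface laws

$$\text{(R)}\quad \dot l\,[x]+P_1[e]=0,\qquad\qquad\text{(E)}\quad[e]=0.$$

Law (R) consists of the Rankine–Hugoniot conditions. Law (E) is the interface relation of [12, Section 5.3] with interface effort $e_I=0$. The two laws agree while the interface is at rest.

**Definition 2.1 (Solution).** Under (R), a solution is a function $x\in\mathcal C([0,\tau],X)$ such that

$$\iint\big(\langle x,\partial_t\varphi\rangle-\langle P_1e,\partial_z\varphi\rangle\big)\,dz\,dt=0$$

for all smooth $\varphi$ that vanish near $t=0$ and $t=\tau$ and satisfy $\varphi_1(a,\cdot)=\varphi_2(b,\cdot)=0$.

Under (E), a solution satisfies (2.1) with $e\in H^1((a,b)\times(0,\tau))$. The solution operator is extended to $X$ by continuity, which Proposition 2.3 justifies.

We associate with a state its *field* $w$, defined by

$$w(z)=\Big(\int_a^zx_2,\ -\int_z^bx_1\Big)\quad\text{under (R)},\qquad w=e\quad\text{under (E)}.$$

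In both cases the system becomes

$$w\in H^1((a,b)\times(0,\tau)),\qquad\partial_tw=\mathcal Q_{l(t)}P_1\partial_zw,\qquad w_1(a,t)=w_2(b,t)=0.\tag{2.2}$$

Under (E) this is immediate. Under (R) we have $x=-P_1\partial_zw$, and testing with spatial primitives of test functions gives $\partial_tw=-e$. The converse follows by integration by parts.

Let $\mathcal W^p=\{w\in W^{1,p}([a,b],\mathbb R^2)\mid w_1(a)=w_2(b)=0\}$. The space $X$ corresponds to the fields in $\mathcal W^2$ under (R), and to the fields in $L^2$ under (E).

**Definition 2.2 (Regular State).** A state, together with an interface position, is *regular* if its field belongs to $\mathcal W^\infty$ and has a Riemann integrable derivative.

Under (R) this says that $x$ is Riemann integrable, with no compatibility condition. Under (E) it includes every state whose effort is continuous, is piecewise $\mathcal C^1$ and satisfies the boundary conditions.

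## 2.2 Reduction to a Difference Equation

In each medium, the Riemann invariants

$$\alpha=\frac{w_1+Z_\pm w_2}{2\sqrt{Z_\pm}},\qquad\beta=\frac{w_1-Z_\pm w_2}{2\sqrt{Z_\pm}}$$

travel with velocities $c_\pm$ and $-c_\pm$. A characteristic meets the interface at most once. The equation and the boundary conditions in (2.2) therefore amount to

$$\begin{aligned}\alpha&=f_1\big(t-\tfrac{z-a}{c_-}\big),&\beta&=-f_1\big(t+\tfrac{z-a}{c_-}\big)&&\text{for }z<l(t),\\ \alpha&=f_2\big(t+\tfrac{b-z}{c_+}\big),&\beta&=f_2\big(t-\tfrac{b-z}{c_+}\big)&&\text{for }z>l(t),\end{aligned}\tag{2.3}$$

with scalar $H^1$-functions $f_1,f_2$. Define $\theta\in(0,\pi)$ and the rotation $U$ by

$$\cos\theta=\frac{Z_--Z_+}{Z_-+Z_+},\qquad\sin\theta=\frac{2\sqrt{Z_-Z_+}}{Z_-+Z_+},\qquad U=\begin{bmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{bmatrix}.$$

The remaining condition $[w]=0$ is equivalent to

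$$\beta(l^-)=-\cos\theta\,\alpha(l^-)+\sin\theta\,\beta(l^+),\qquad\alpha(l^+)=\sin\theta\,\alpha(l^-)+\cos\theta\,\beta(l^+).$$

With the travel times $d_1=(l-a)/c_-$ and $d_2=(b-l)/c_+$, this reads

$$f_k\big(t+d_k(t)\big)=\sum_{j=1}^2U_{kj}\,f_j\big(t-d_j(t)\big),\qquad k=1,2.\tag{2.4}$$

By (2.3), the field at time $t$ is equivalent to the restrictions of the $f_j$ to the *windows* $[t-d_j(t),t+d_j(t)]$. It belongs to $\mathcal W^p$ if and only if these restrictions are in $W^{1,p}$ and (2.4) holds at time $t$.

**Proposition 2.3.** *For every motion and every initial field in $\mathcal W^2$, problem (2.2) has a unique solution, and it belongs to $\mathcal C([0,\tau],\mathcal W^2)$. The propagator $w(\cdot,0)\mapsto w(\cdot,\tau)$ is an automorphism of $\mathcal W^2$ and of $\mathcal W^\infty$, and it extends to an automorphism of $L^2$. If $\dot l$ is constant, the propagator and its inverse preserve regular states.*

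*Proof.* The maps $t\mapsto t\pm d_j(t)$ are increasing and bi-Lipschitz, and $\delta=\min_{j,t}d_j(t)$ is positive. Suppose that $f$ is known on the windows at time $t_0$. Then the right-hand side of (2.4) is known for $t_0\le t\le t_0+\delta$, so (2.4) determines $f$ on the windows up to time $t_0+\delta$. The pieces fit continuously because (2.4) holds at $t_0$. Since $U$ is invertible, the same procedure works backward in time.

Finitely many steps suffice. Each consists of bi-Lipschitz changes of variable and multiplication by a constant matrix, and these operations are bounded in all three norms. Continuity in time follows from (2.3) and the continuity of translations in $L^2$. For constant $\dot l$ the changes of variable are affine, so they preserve Riemann integrability of the derivative. ∎

## 2.3 Invariants

Under (R), define the continuous skew-symmetric form

$$\Omega(x,\tilde x)=\int_a^b\langle w,\tilde x\rangle\,dz=\iint_{a<\zeta<z<b}\big(x_2(\zeta)\tilde x_1(z)-\tilde x_2(\zeta)x_1(z)\big)\,d\zeta\,dz.$$

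**Proposition 2.4.**

1. *Under either law, no motion joins a nonzero state and $0$, or a field in $\mathcal W^\infty$ and a field outside $\mathcal W^\infty$. In particular, exact controllability fails on $X\setminus\{0\}$.*
2. *Under (R), every motion preserves $\Omega$.*
3. *Let $Z_-=Z_+$. Under either law, the reachable set of a regular state $x\ne0$ is not dense in $X$, and no motion with $l(0)=l(\tau)$ steers $x$ to $2x$.*

*Proof.* Ad 1: This follows from Proposition 2.3.

Ad 2: By (2.3), any two solutions satisfy

$$-\tfrac12\Omega(x,\tilde x)=\int_a^b(\beta\,\partial_z\tilde\beta-\alpha\,\partial_z\tilde\alpha)\,dz=\sum_{j=1}^2\int_{t-d_j(t)}^{t+d_j(t)}f_j\tilde f_j'\,ds.\tag{2.5}$$

Put $y(t)=(f_j(t-d_j(t)))_{j=1,2}$, and define $\tilde y$ likewise. The last expression in (2.5) is absolutely continuous in $t$. By (2.4), its derivative is $\langle Uy,U\dot{\tilde y}\rangle-\langle y,\dot{\tilde y}\rangle=0$.

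Ad 3: Here $\theta=\pi/2$. By (2.4), a value that leaves one window enters the other, up to sign. Hence the maximum of $|f_1|$ and $|f_2|$ over their windows is constant in time. With $Z=Z_\pm$, this maximum equals $\max_z(|w_1|+Z|w_2|)/(2\sqrt Z)$. The reachable fields are thus uniformly bounded, and $2w$ is not among them. ∎

From now on we assume $Z_-\ne Z_+$. Equivalently, $\sin2\theta\ne0$, so that no entry of $U$ vanishes.

# 3 Motions around the Balanced Position

Let $l_*\in(a,b)$ be the unique position at which $d_1=d_2$. In this chapter we compute the propagators of small motions around $l_*$ and show that they can be approximately undone.

## 3.1 Profiles and Elementary Propagators

Choose the unit of time so that $d_1=d_2=\frac12$ at $l_*$. Then $d_j=\frac12+\gamma_j(l-l_*)$, where

$$\gamma_1=1/c_->0,\qquad\gamma_2=-1/c_+<0.$$

We put $\Gamma=\operatorname{diag}(\gamma_1,\gamma_2)$, $\gamma=(\gamma_1+\gamma_2)/2$ and $\kappa=\gamma_1-\gamma_2>0$. In complex notation $U=e^{i\theta}$, and

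$$U^n\Gamma U^{-n}y=\gamma y+\tfrac\kappa2e^{2in\theta}\,\overline y,\qquad y\in\mathbb C,\ n\in\mathbb Z.\tag{3.1}$$

If $l(t)=l_*$, we describe the field at time $t$ by $F(s)=f(t-\frac12+s)$ for $0\le s\le1$. We extend $F$ to $\mathbb R$ by

$$F(s+1)=UF(s).\tag{3.2}$$

Functions satisfying (3.2) are called *profiles*. The fields in $L^2$, $\mathcal W^2$ and $\mathcal W^\infty$ correspond to the spaces $\mathcal H^0$, $\mathcal H^1$ and $\mathcal S$ of locally square integrable, locally $H^1$ and Lipschitz profiles. We use the norms

$$\|F\|_{L^2(0,1)},\qquad\|F'\|_{L^2(0,1)},\qquad\|F'\|_\infty.$$

The last two are equivalent to the full Sobolev norms on $(0,1)$, because $(U-I)F(0)=\int_0^1F'$. In particular, no nonzero profile is constant. We write $\mathcal D$ for the space of smooth profiles.

Keeping the interface at $l_*$ for a time $h\ge0$ produces the shift $S_hF=F(\cdot+h)$. We use this notation for all real $h$. Note that $S_1=U$.

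Fix $\varepsilon>0$ with $\varepsilon\max_j|\gamma_j|\le\frac12$, and let

$$\mathcal V=\{v\colon[0,1]\to\mathbb R\mid v(0)=v(1)=0,\ \operatorname{Lip}v\le\varepsilon\}.$$

For $v\in\mathcal V$, the maps $\mathrm{id}\pm\gamma_jv$ are increasing bi-Lipschitz bijections of $[0,1]$. Define the profile $R_vF$ by

$$(R_vF)_j=F_j\circ(\mathrm{id}-\gamma_jv)\quad\text{on }[0,1].$$

The operator $R_v$ is an automorphism of $\mathcal H^0$, $\mathcal H^1$ and $\mathcal S$. By (2.4), the motion $l=l_*+v$ on $[0,1]$ has the propagator

$$T_v=R_{-v}^{-1}UR_v.$$

Explicitly, on $[0,1]$,

$$(T_vF)_k=\sum_{j=1}^2U_{kj}\,F_j\circ\psi_{kj},\qquad\psi_{kj}=(\mathrm{id}-\gamma_jv)\circ(\mathrm{id}+\gamma_kv)^{-1}.\tag{3.3}$$

If $v\in\mathcal V\cap\mathcal C_c^\infty(0,1)$, then $T_v$ preserves $\mathcal D$.

**Definition 3.1.** Let $\mathcal P$ be the set of finite products of the operators $S_h$ with $h\ge0$ and $T_v$ with $v\in\mathcal V$. Let $\mathcal G$ be the group generated by $\mathcal P$. The *orbit* of a profile $F$ is $\mathcal GF$.

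Every element of $\mathcal P$ is the propagator of a motion from $l_*$ to $l_*$ with $|\dot l|\le\varepsilon$ and $|l-l_*|\le\varepsilon$.

## 3.2 Alternating Motions

For $n\in\mathbb Z$ and $v\in\mathcal V$, put

$$M_v^{(n)}=R_{(-1)^nv}^{-1}\,U^nR_v.$$

**Lemma 3.2.**

1. *For $n\ge1$, both $M_v^{(n)}$ and the inverse of $M_v^{(-n)}$ belong to $\mathcal P$.*
2. *On each of $\mathcal H^0$, $\mathcal H^1$ and $\mathcal S$, every element of $\mathcal G$ is a limit in operator norm of elements of $\mathcal P$.*

*Proof.* Ad 1: In the product $T_{(-1)^{n-1}v}\cdots T_{-v}T_v$ of $n$ factors, the inner reparametrizations cancel. The product is therefore $M_v^{(n)}$. The inverse of $M_v^{(-n)}$ is $M^{(n)}_{(-1)^nv}$.

Ad 2: There is a sequence of integers $n\to\infty$ along which $U^{2n}\to I$. Along it,

$$S_{2n-h}=U^{2n}S_{-h}\to S_h^{-1},\qquad M_{-v}^{(2n-1)}=R_v^{-1}U^{2n-1}R_{-v}\to T_v^{-1}$$

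in operator norm. The claim follows by taking products. ∎

Using recurrence to reverse a drift is a classical idea of geometric control theory, see [11]. Here it holds in operator norm, which will allow us to work with orbits and to return to $\mathcal P$ at the end.

# 4 Exact Controllability

In Section 4.1 we modify a profile exactly on an interval where its derivative is close to a nonzero vector. In Section 4.2 we show that a nonzero smooth profile can be transformed until its derivative has no zeros. Section 4.3 combines the two facts. Several steps pass through a large auxiliary wave, in the spirit of Coron's return method [8].

## 4.1 Local Modification of a Profile

For $y\in\mathbb R^2$ and $n\in\mathbb Z$, put

$$p^{(n)}(y)=\big((-1)^n\Gamma-U^n\Gamma U^{-n}\big)y.$$

**Lemma 4.1.** *Let $m\in\{1,2\}$ and $y\in\mathbb R^2$. Assume that $p=p^{(2)}(y)$ and $q=p^{(-m)}(y)$ satisfy*

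$$|p_1q_2|\ne|p_2q_1|.\tag{4.1}$$

*Then there is $\eta>0$ with the following property. Let $J=[s_0,s_1]\subset[0,1]$. Let $F,G\in\mathcal S$ agree on $[0,1]\setminus(s_0,s_1)$, and let $|F'-y|\le\eta$ and $|G'-y|\le\eta$ almost everywhere on $J$. Then there are $v,\tilde v\in\mathcal V$ such that*

$$M_v^{(2)}U^{-2}F=M_{\tilde v}^{(-m)}U^mG.\tag{4.2}$$

*Proof.* We look for $v,\tilde v$ that vanish outside $(s_0,s_1)$. Then (4.2) holds on the rest of $[0,1]$, and all reparametrizations map $J$ onto itself.

*Step 1.* Write $F=\Lambda+F^\circ$ and $G=\Lambda+G^\circ$ on $J$, where $\Lambda(s)=F(s_0)+(s-s_0)y$. The functions $F^\circ,G^\circ$ are $\eta$-Lipschitz and agree at both endpoints of $J$. For $t\in J$,

$$\begin{aligned}(U^nR_vU^{-n}\Lambda)_k(t)&=\Lambda_k(t)-(U^n\Gamma U^{-n}y)_k\,v(t)\\&=\Lambda_k\big(t-(-1)^n\gamma_kv(t)\big)+p_k^{(n)}(y)\,v(t).\end{aligned}$$

Set

$$\phi_k=\mathrm{id}-\gamma_kv,\quad\tilde\phi_k=\mathrm{id}-(-1)^m\gamma_k\tilde v,\quad r=U^2R_vU^{-2}F^\circ,\quad\tilde r=U^{-m}R_{\tilde v}U^mG^\circ.$$

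After subtracting $\Lambda$ from both sides, (4.2) becomes

$$(p_kv+r_k)\circ\phi_k^{-1}=(q_k\tilde v+\tilde r_k)\circ\tilde\phi_k^{-1}\quad\text{on }J,\qquad k=1,2.\tag{4.3}$$

Since $U$ is a rotation and $\operatorname{Lip}(\mathrm{id}\pm\gamma_jv)\le\frac32$ for $v\in\mathcal V$, the functions $r_k$ and $\tilde r_k$ are $3\eta$-Lipschitz. Moreover, $r=\tilde r$ at both endpoints of $J$.

*Step 2.* Assume $|p_2q_1|<|p_1q_2|$. The other case follows by exchanging the indices. Then $p_1,q_2\ne0$. Choose $A,B\in(0,\varepsilon]$ such that

$$K|q_1|B<|p_1|A,\qquad K|p_2|A<|q_2|B,\tag{4.4}$$

where $K=(1+\delta)/(1-\delta)$ and $\delta=\max\{A,B\}\max_j|\gamma_j|$. To do so, first fix the ratio $A/B$ so that (4.4) holds with $K=1$, and then make $A$ and $B$ small.

Let $\mathcal K$ be the set of pairs $(v,\tilde v)$ of functions on $J$ that vanish at both endpoints and satisfy $\operatorname{Lip}v\le A$ and $\operatorname{Lip}\tilde v\le B$. It is convex and compact in the uniform norm. Define a map $(v,\tilde v)\mapsto(u,\tilde u)$ on $\mathcal K$ by

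$$\begin{aligned}p_1u&=(q_1\tilde v+\tilde r_1)\circ\tilde\phi_1^{-1}\circ\phi_1-r_1,\\q_2\tilde u&=(p_2v+r_2)\circ\phi_2^{-1}\circ\tilde\phi_2-\tilde r_2.\end{aligned}$$

The functions $u,\tilde u$ vanish at both endpoints, and

$$|p_1|\operatorname{Lip}u\le K(|q_1|B+3\eta)+3\eta,\qquad|q_2|\operatorname{Lip}\tilde u\le K(|p_2|A+3\eta)+3\eta.$$

By (4.4), the map sends $\mathcal K$ into itself if $\eta$ is small enough, independently of $J$, $F$ and $G$. It is continuous in the uniform norm, because all the reparametrizations are uniformly bi-Lipschitz. Schauder's theorem gives a fixed point, and every fixed point solves (4.3). ∎

Condition (4.1) can always be arranged by letting the system run freely for a few periods.

**Lemma 4.2.** *There is $m\in\{1,2\}$ such that, for every $y\ne0$, at least one of $y,Uy,U^2y,U^3y$ satisfies (4.1).*

*Proof.* We have $\operatorname{Im}(pq)=p_1q_2+p_2q_1$ and $\operatorname{Im}(\overline pq)=p_1q_2-p_2q_1$. Thus (4.1) says that neither number vanishes. We may take $y=e^{i\varphi}$, so that multiplication by $U$ replaces $\varphi$ by $\varphi+\theta$. By (3.1),

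$$p^{(\pm2)}(y)=\mp i\kappa\sin2\theta\;e^{i(\pm2\theta-\varphi)},\qquad p^{(-1)}(y)=-2\gamma e^{i\varphi}-\kappa\cos\theta\;e^{-i(\theta+\varphi)}.$$

*Case 1: $\cos2\theta\ne0$.* Take $m=2$. Then

$$\operatorname{Im}(pq)=-\kappa^2\sin^22\theta\,\sin2\varphi,\qquad\operatorname{Im}(\overline pq)=\kappa^2\sin^22\theta\,\sin4\theta.$$

The second number is nonzero. The first cannot vanish at both $\varphi$ and $\varphi+\theta$, since $\sin2\theta\ne0$.

*Case 2: $\cos2\theta=0$.* Take $m=1$. Here $\cos\theta\cos3\theta=-\frac12$, and

$$\begin{aligned}\operatorname{Im}(pq)&=\kappa^2\sin2\theta\cos\theta\,\cos(2\varphi-\theta),\\ \operatorname{Im}(\overline pq)&=\kappa\sin2\theta\,\big(\tfrac\kappa2-2\gamma\cos(2\varphi-2\theta)\big).\end{aligned}$$

The first number is nonzero at one of the angles $\varphi$ and $\varphi+\theta$. Adding $2\theta$ to that angle changes the sign of both $\cos(2\varphi-\theta)$ and $\cos(2\varphi-2\theta)$. The first number then remains nonzero. The second cannot vanish both before and after this change, because $\kappa\ne0$. ∎

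**Proposition 4.3.** *There is $\eta>0$ with the following property. Let $J\subset\mathbb R$ be an open interval of length at most $1$, and let $\xi\ne0$. Let $F,G\in\mathcal S$ agree outside $J+\mathbb Z$, and let $|F'-\xi|\le\eta|\xi|$ and $|G'-\xi|\le\eta|\xi|$ almost everywhere on $J$. Then $U^8G\in\mathcal PF$.*

*Proof.* By linearity we may assume $|\xi|=1$. First let $J\subset[0,1]$. By Lemma 4.2, there is $n\in\{2,3,4,5\}$ such that $y=U^n\xi$ satisfies (4.1). Lemma 4.1, applied to $U^nF$ and $U^nG$, gives

$$M_v^{(2)}U^{n-2}F=M_{\tilde v}^{(-m)}U^{n+m}G,$$

provided that $\eta$ is at most some $\eta_\xi>0$. Lemma 3.2 yields $U^{n+m}G\in\mathcal PF$, and hence $U^7G\in\mathcal PF$. Finitely many of the discs with center $\xi$ and radius $\eta_\xi/2$ cover the unit circle. The smallest of their radii works for every $\xi$.

For general $J$, we may translate $J$ by an integer and rotate $\xi$ accordingly. So we may assume that its left endpoint $s_0$ lies in $[0,1)$. The first case gives $U^7S_{s_0}G\in\mathcal PS_{s_0}F$. Applying $S_{1-s_0}$ proves the claim. ∎

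We fix this $\eta$ for the rest of the paper.

**Definition 4.4 (Steep Profile).** A profile $F\in\mathcal S$ is *steep at $s$* if there are $\xi\ne0$ and an open interval $J\ni s$ such that $\|F'-\xi\|_{L^\infty(J)}<\eta|\xi|$.

Steepness at $s$ implies steepness at every point of $s+\mathbb Z$. If $F'$ has a representative that is continuous and nonzero at $s$, then $F$ is steep at $s$.

**Lemma 4.5.** *Let $F\in\mathcal S$.*

1. *Let $E=E+\mathbb Z$ be closed, and let $F$ be steep at every point of $E$. There are $\delta>0$ and $N\in\mathbb N$ such that $U^N(F+H_1)\in\mathcal P(F+H_0)$ for all $H_0,H_1\in\mathcal S$ with support in $E$ and norm less than $\delta$.*
2. *If $F$ is steep everywhere, its orbit is open in $\mathcal S$.*
3. *Let $H\in\mathcal S$. If $F+\lambda H$ is steep on $\operatorname{supp}H$ for every $\lambda\ge0$, then all these profiles lie in $\mathcal GF$.*

*Proof.* Ad 1: Cover $E$ by the integer translates of finitely many open intervals $J_1,\dots,J_n$ as in Definition 4.4, each of length less than $1$. Choose smooth $1$-periodic functions $\chi_k$ with support in $J_k+\mathbb Z$ whose sum is $1$ on $E$. Put

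$$G_k=F+H_0+(\chi_1+\dots+\chi_k)(H_1-H_0),\qquad0\le k\le n.$$

For small $\delta$, the pair $G_{k-1},G_k$ satisfies the hypotheses of Proposition 4.3 on $J_k$. This remains true after multiplying both profiles by $U^{8(k-1)}$. Thus $U^{8k}G_k\in\mathcal PU^{8(k-1)}G_{k-1}$, and $N=8n$ has the required property.

Ad 2: By part 1 with $E=\mathbb R$, the orbit contains a neighborhood of $F$. The elements of $\mathcal G$ are homeomorphisms, so the orbit is open.

Ad 3: By part 1, the orbit of $F+\lambda H$ is locally constant in $\lambda$. ∎

## 4.2 Removing the Zeros of the Derivative

So far we can act only where a wave is already present. We now use the different shifts in (3.3) to spread that wave.

**Proposition 4.6.** *The orbit of every $F\in\mathcal D\setminus\{0\}$ contains a smooth profile whose derivative vanishes nowhere.*

*Proof.* For $0<\rho<\frac12$, write $I_\rho=(\frac12-\rho,\frac12+\rho)$.

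*Step 1.* Call $\rho$ *attained* if there are $G\in\mathcal GF\cap\mathcal D$ and $j\in\{1,2\}$ such that $G_j'$ has no zero in $I_\rho$. Since $F$ is not constant, a shift of $F$ attains some $\rho$. We claim that the supremum $\rho_*$ of the attained numbers is $\frac12$.

Suppose that $\rho_*<\frac12$. For each $k\in\{1,2\}$, choose $v_k\in\mathcal V\cap\mathcal C_c^\infty(0,1)$ with

$$\gamma_kv_k(\tfrac12-\rho_*)<0<\gamma_kv_k(\tfrac12+\rho_*).$$

The associated map $\psi_{kk}=2(\mathrm{id}+\gamma_kv_k)^{-1}-\mathrm{id}$ is increasing and moves both endpoints of $I_{\rho_*}$ strictly inward. Hence there are $\rho'<\rho_*<\rho''<\frac12$ such that $\psi_{kk}(I_{\rho''})\subset I_{\rho'}$ for both $k$.

Let $G$ and $j$ attain some $\rho>\rho'$, and let $k$ be the other index. Choose $\chi\in\mathcal C_c^\infty(I_\rho)$ with $\chi'=1$ on $I_{\rho'}$. Define $H\in\mathcal D$ by $H_k=\chi$ and $H_j=0$ on $[0,1]$. The $j$-th component of $(G+\lambda H)'$ is $G_j'$, which has no zero in $I_\rho$. By Lemma 4.5, we have $G+\lambda H\in\mathcal GF$ for all $\lambda\ge0$.

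On $I_{\rho''}$, formula (3.3) gives

$$\big(T_{v_k}(G+\lambda H)\big)_k'=(T_{v_k}G)_k'+\lambda\cos\theta\;\psi_{kk}'.$$

Since $\cos\theta\ne0$ and $\psi_{kk}'\ge\frac13$, this has no zero for large $\lambda$. Thus $\rho''$ is attained, which is a contradiction.

*Step 2.* Fix $v\in\mathcal V\cap\mathcal C_c^\infty(0,1)$ with $v(\frac12)\ne0$. Choose $\rho$ so small that

$$\kappa|v|>2\rho\quad\text{on }J:=\overline{I_\rho}.\tag{4.5}$$

By Step 1 and a shift by $\frac12$, there is $G\in\mathcal GF\cap\mathcal D$ such that $G'$ has no zero outside $J+\mathbb Z$. Let $\mathcal D_0$ be the space of smooth profiles whose support is disjoint from $J+\mathbb Z$. We claim that, for every $s\in[0,1]$, the map

$$\mathcal D_0\to\mathbb R^2,\qquad H\mapsto(T_vH)'(s),\tag{4.6}$$

is onto. Put $t_k=(\mathrm{id}+\gamma_kv)^{-1}(s)$. By (3.3),

$$(T_vH)_k'(s)=\sum_{j=1}^2U_{kj}\,\frac{1-\gamma_jv'(t_k)}{1+\gamma_kv'(t_k)}\,H_j'\big(t_k-\gamma_jv(t_k)\big).$$

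If $v(s)=0$, then $t_1=t_2=s$, and $s\notin J$ by (4.5). The vector $H'(s)$ is arbitrary. It is multiplied by the product of $U$ with two invertible diagonal matrices, so (4.6) is onto.

If $v(s)\ne0$, then $t_1\ne t_2$, and both lie in $(0,1)$. Fix $k$. The two points $t_k-\gamma_jv(t_k)$, $j=1,2$, cannot both belong to $J$. Otherwise $t_k$, which lies between them, would belong to $J$, and their distance $\kappa|v(t_k)|$ would contradict (4.5).

Choose $j$ such that $t_k-\gamma_jv(t_k)\notin J$. Take $H\in\mathcal D_0$ whose only nonzero component on $[0,1]$ is $H_j$, supported close to this point and with nonzero derivative there. The $k$-th component of $(T_vH)'(s)$ is nonzero, since $U_{kj}\ne0$. The other component vanishes, because $t_1\ne t_2$ and $\mathrm{id}-\gamma_jv$ is injective. Since $k$ was arbitrary, the claim follows.

*Step 3.* By compactness and (3.2), there are $H^1,\dots,H^n\in\mathcal D_0$ such that the vectors $(T_vH^r)'(s)$ span $\mathbb R^2$ for every $s\in\mathbb R$. For $\mu\in\mathbb R^n$, put $G_\mu=G+\sum_r\mu_rH^r$. The smooth map

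$$\mathbb R\times\mathbb R^n\to\mathbb R^2,\qquad(s,\mu)\mapsto(T_vG_\mu)'(s),$$

is a submersion. Its zero set is a manifold of dimension $n-1$, so its projection to $\mathbb R^n$ has measure zero. Hence there are arbitrarily small $\mu$ for which $(T_vG_\mu)'$ has no zero. For small $\mu$, Lemma 4.5 gives $G_\mu\in\mathcal GF$. The profile $T_vG_\mu$ is then as required. ∎

## 4.3 The Main Result

**Proposition 4.7.** *If each of $F_0,F_1\in\mathcal S$ is steep at some point, then $F_1\in\mathcal PF_0$.*

*Proof.* *Step 1.* By Proposition 4.6 and Lemma 4.5, every nonzero smooth profile has an open orbit. Distinct orbits are disjoint, and $\mathcal D\setminus\{0\}$ is connected. It therefore lies in a single open orbit $\mathcal O$. For $\lambda\ne0$, the set $\lambda\mathcal O$ is also an orbit containing $\mathcal D\setminus\{0\}$. Hence $\lambda\mathcal O=\mathcal O$.

*Step 2.* Let $F\in\mathcal S$ be steep at some point. Take $\xi$ and $J$ as in Definition 4.4, with $J$ of length less than $1$. Choose a real function $0\ne\chi\in\mathcal C_c^\infty(J)$. Let $H$ be the smooth profile with support in $J+\mathbb Z$ that equals $i\xi\chi$ on $J$.

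For $s\in J$ and $\lambda\ge0$, the vector $\xi_s=\xi(1+i\lambda\chi'(s))$ satisfies $|\xi_s|\ge|\xi|$. By continuity of $\chi'$, we have $\|F'+\lambda H'-\xi_s\|_{L^\infty}<\eta|\xi|$ on a small neighborhood of $s$. Thus $F+\lambda H$ is steep on $\operatorname{supp}H$, and Lemma 4.5 gives $F+\lambda H\in\mathcal GF$.

For large $\lambda$, the profile $H+\lambda^{-1}F$ lies in the open set $\mathcal O$. So $F+\lambda H\in\mathcal O$, and therefore $F\in\mathcal O$. In particular, $F_0,F_1\in\mathcal O$.

*Step 3.* The profile $F_*(s)=e^{i\theta s}$ belongs to $\mathcal O$ and is steep everywhere. By Lemma 4.5, there are an open ball $\mathcal B$ around $F_*$ and an integer $N$ such that $\mathcal P$ steers each element of $\mathcal B$ to each element of $U^N\mathcal B$.

Choose $g_0,g_1\in\mathcal G$ with $g_0F_0=F_*$ and $g_1U^NF_*=F_1$. By Lemma 3.2 and the continuity of inversion, there are $\Phi_0,\Phi_1\in\mathcal P$ so close to $g_0,g_1$ that

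$$\Phi_0F_0\in\mathcal B,\qquad\Phi_1^{-1}F_1\in U^N\mathcal B.$$

Some $\Phi\in\mathcal P$ maps the first profile to the second. Then $\Phi_1\Phi\Phi_0F_0=F_1$. ∎

**Theorem 4.8 (Global Exact Controllability).** *Consider (2.1) with law (R) or (E), and let $Z_-\ne Z_+$. Let $x^0$ and $x^1$ be nonzero regular states with interface positions $l_0,l_1\in(a,b)$. For every $\varepsilon>0$ there are a time $\tau$ and a motion with*

$$l(0)=l_0,\qquad l(\tau)=l_1,\qquad\|\dot l\|_\infty\le\varepsilon,\tag{4.7}$$

*such that the solution with $x(0)=x^0$ satisfies $x(\tau)=x^1$. The interface can be kept within distance $\varepsilon$ of the smallest interval containing $l_0$, $l_1$ and $l_*$.*

*Proof.* We may decrease $\varepsilon$ and use the time unit of Chapter 3. Move the interface with constant speed $\varepsilon$ from $l_0$ to $l_*$, and let $F_0$ be the profile reached from $x^0$. Let $F_1$ be the profile that is sent to $x^1$ by the motion with constant speed $\varepsilon$ from $l_*$ to $l_1$.

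By Proposition 2.3, both profiles are nonzero and Lipschitz, and their derivatives are Riemann integrable on $[0,1]$. Since neither profile is constant, each derivative has a point of continuity at which it is nonzero. Proposition 4.7 provides a motion from $l_*$ to $l_*$ that steers $F_0$ to $F_1$. The concatenation of the three motions has all the stated properties. ∎

**Example 4.9 (Extracting and Injecting Energy).** Take $l_0=l_1=l_*$ and $x^1=\lambda x^0$, where $\lambda\ne0$ is real. Repeating the resulting motion periodically gives $x(n\tau)=\lambda^nx^0$. Thus the energy of any nonzero regular state can be made to decay or to grow exponentially by an arbitrarily small and slow vibration adapted to that state. The system contains no resistive element. ◇

# 5 Approximate Controllability in the Energy Space

Density of the regular states does not by itself extend Theorem 4.8 to rough initial states, because we have no bound on the norms of the propagators. We shall instead approximate rank-one perturbations of the identity. Working with products and strong limits of propagators, including limits of conjugated flows, is a familiar strategy in bilinear control, see [4, 17].

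Let $\mathcal H$ be $\mathcal H^0$ or $\mathcal H^1$. Let $\overline{\mathcal P}$ be the closure of $\mathcal P$ among the bounded operators on $\mathcal H$ in the strong operator topology. It is closed under products, since multiplication is separately continuous. By Lemma 3.2, it contains $\mathcal G$.

## 5.1 A Flow with One Hyperbolic Plane

Every profile has an orthogonal expansion

$$F=\sum_{n\in\mathbb Z}a_nE_n,\qquad E_n(s)=e^{i\nu_ns},\qquad\nu_n=\theta+2\pi n,\qquad a_n\in\mathbb C.$$

Consider the equation

$$\partial_tF=ie^{2i\theta s}\,\overline{\partial_sF},\qquad\text{that is,}\qquad\dot a_n=\nu_{-n}\overline{a_{-n}}.\tag{5.1}$$

On $(\operatorname{Re}a_0,\operatorname{Im}a_0)$ its flow is $\operatorname{diag}(e^{\theta t},e^{-\theta t})$. For $n\ge1$ the pair $(a_n,a_{-n})$ evolves on its own, and differentiation shows that

$$\nu_n|a_n|^2+|\nu_{-n}|\,|a_{-n}|^2$$

is constant. Here we used $\nu_{-n}<0<\nu_n$. Moreover, $1\le\nu_n/|\nu_{-n}|\le3$. Thus (5.1) defines a group $(A_t)_{t\in\mathbb R}$ of bounded operators on $\mathcal H$. This group is uniformly bounded on the invariant subspace $\{a_0=0\}$.

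**Lemma 5.1.** *For every $t\in\mathbb R$, we have $A_t\in\overline{\mathcal P}$.*

*Proof.* *Step 1.* Let $m\colon\mathbb R\to\mathbb C$ be smooth with $m(s+1)=e^{2i\theta}m(s)$. Call $m$ *tangent* if there are $g_h\in\mathcal G$, defined for small $|h|$, such that

$$\|g_h\|\le1+O(|h|),\qquad g_hF=F+h\,m\overline{F'}+O(h^2)\quad\text{in }\mathcal H\text{ for each }F\in\mathcal D.\tag{5.2}$$

Composing two such families shows that sums of tangent functions are tangent. Conjugating by shifts shows that translates are tangent. In particular, $e^{2i\theta}m$ is tangent whenever $m$ is.

For real $v\in\mathcal C_c^\infty(0,1)$, take $g_h=U^{-2}M_{hv}^{(2)}$. A change of variables gives $\|R_{hv}^{\pm1}\|\le1+O(|h|)$ on both spaces. By Taylor's formula and (3.1), on $[0,1]$,

$$g_hF=F+hv\,(U^{-2}\Gamma U^2-\Gamma)F'+O(h^2)=F+h\zeta v\,\overline{F'}+O(h^2).$$

The remainder is in the $\mathcal C^1$-norm, and $\zeta=\frac\kappa2(e^{-4i\theta}-1)$. Since $\sin2\theta\ne0$, the numbers $\zeta$ and $e^{2i\theta}\zeta$ form a real basis of $\mathbb C$. Hence every $m$ that vanishes near $\mathbb Z$ is tangent. By translation and a partition of unity, every $m$ is tangent.

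*Step 2.* Take the family $g_h$ belonging to $m(s)=ie^{2i\theta s}$. We use the argument behind Chernoff's product formula [6]. If $F$ has finitely many nonzero coefficients, its trajectory under $(A_t)$ stays in a finite-dimensional subspace of $\mathcal D$. On that subspace, $g_h-A_h=O(h^2)$. With $h=t/n$, we obtain

$$g_h^nF-A_tF=\sum_{k=0}^{n-1}g_h^k\,(g_h-A_h)\,A_{(n-1-k)h}F=O(1/n).$$

By (5.2), the operators $g_{t/n}^n$ are uniformly bounded. They therefore converge strongly to $A_t$ on all of $\mathcal H$. ∎

## 5.2 Transvections and Density of the Reachable Set

For $F\in\mathcal H^0$ and $H\in\mathcal H^1$, put

$$\omega(F,H)=\int_0^1\langle F,H'\rangle\,ds.$$

By (2.5), this form corresponds to $-\frac12\Omega$ on $\mathcal H^1\times\mathcal H^1$. Proposition 2.4 and density show that $\omega(gF,gH)=\omega(F,H)$ for all $g\in\mathcal G$. Since no $\nu_n$ vanishes, the functional $\omega(F,\cdot)$ is nonzero on $\mathcal D$ whenever $F\ne0$.

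**Lemma 5.2.** *For all $H\in\mathcal H^1$ and $\mu\in\mathbb R$, the transvection*

$$\Theta_{H,\mu}F=F+\mu\,\omega(F,H)H$$

*belongs to $\overline{\mathcal P}$.*

*Proof.* Put $h=-\mu e^{-2\theta t}$, and consider $A_{-t}S_hA_t\in\overline{\mathcal P}$ as $t\to\infty$. On $\{a_0=0\}$ these operators are uniformly bounded. They converge to the identity on each block $(a_n,a_{-n})$ with $n\ge1$, and hence strongly on that subspace. On $(\operatorname{Re}a_0,\operatorname{Im}a_0)$ they act as

$$\begin{bmatrix}\cos\theta h&-e^{-2\theta t}\sin\theta h\\ e^{2\theta t}\sin\theta h&\cos\theta h\end{bmatrix}\longrightarrow\begin{bmatrix}1&0\\-\mu\theta&1\end{bmatrix}.$$

Since $\omega(F,iE_0)=-\theta\operatorname{Re}a_0$, the strong limit is $\Theta_{iE_0,\mu}$.

Now let $0\ne H\in\mathcal D$. By Proposition 4.7, there is $g\in\mathcal P$ with $g(iE_0)=H$. The invariance of $\omega$ gives

$$\Theta_{H,\mu}=g\,\Theta_{iE_0,\mu}\,g^{-1}\in\overline{\mathcal P}.$$

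Finally, $\mathcal D\setminus\{0\}$ is dense in $\mathcal H^1$, and $H\mapsto\Theta_{H,\mu}$ is continuous in operator norm. ∎

**Theorem 5.3 (Approximate Controllability).** *Consider (2.1) with $Z_-\ne Z_+$. Let $l_0,l_1\in(a,b)$ and $\varepsilon>0$, and admit all motions of any duration that satisfy (4.7).*

1. *Under (R) or (E), the reachable set of every $x^0\in X\setminus\{0\}$ is dense in $X$.*
2. *Under (R), let $(x^1,\dots,x^n)$ and $(y^1,\dots,y^n)$ be linearly independent families in $X$. The following are equivalent:*
   - *for every $\delta>0$, a single motion steers each $x^k$ to within $\delta$ of $y^k$;*
   - *$\Omega(x^j,x^k)=\Omega(y^j,y^k)$ for all $j,k$.*

*Proof.* The motions of constant speed from $l_0$ to $l_*$ and from $l_*$ to $l_1$ act as isomorphisms, and under (R) they preserve $\Omega$. We may therefore take $l_0=l_1=l_*$. We work in $\mathcal H=\mathcal H^1$ under (R) and in $\mathcal H=\mathcal H^0$ under (E).

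Ad 1: Let $F\ne0$. The profiles $H\in\mathcal D$ with $\omega(F,H)\ne0$ form the complement of a hyperplane in $\mathcal D$, so they are dense in $\mathcal H$. For such $H$, take $\mu=1/\omega(F,H)$. By Lemma 5.2, the profile $F+H=\Theta_{H,\mu}F$ lies in the closure of $\mathcal PF$.

Ad 2: Necessity follows from Proposition 2.4 and the continuity of $\Omega$. For sufficiency, note that $\omega$ is nondegenerate on $\mathcal H^1$. The two families of profiles therefore lie in a finite-dimensional subspace $V$ on which $\omega$ is nondegenerate. Indeed, adjoining a vector that pairs nontrivially with the radical of a finite-dimensional subspace lowers the dimension of that radical.

We use two facts about a finite-dimensional symplectic space [1, Chapter III]. By Witt's theorem, a linear bijection between two subspaces that preserves the form extends to a symplectic automorphism. Every symplectic automorphism is a finite product of transvections.

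Hence a product of operators $\Theta_{H,\mu}$ with $H\in V$ maps the first family to the second. By Lemma 5.2, this product belongs to $\overline{\mathcal P}$. ∎

# 6 Conclusions and Future Work

For two homogeneous lossless lines with one shorted and one open end, the interface velocity controls the system precisely when the impedances differ. Controllability is then exact between nonzero regular states and approximate from every nonzero state of finite energy. Both statements hold under the Rankine–Hugoniot conditions and for the model of [10, 12] with vanishing interface effort.

Several questions remain open. The velocities we construct are bounded and measurable, and we give no estimate of the control time. We do not know whether, under (R), Theorem 4.8 extends to all nonzero bounded states.

The assumptions on the ends and on the coefficients are used in an essential way. If both ends are shorted, or both are open, then under (R) the total flux or the total charge is conserved. The matrix $U$ is then a reflection, so $M_v^{(2)}=I$ and Lemma 4.1 gives no information. If the impedances vary in space, waves are scattered everywhere, and the localization of Section 4.1 is lost. Neither case is covered by our results.
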